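# The $\mathcal H_2$ Control Problem with Delays beyond Quadratic Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamperski and Doyle reduced the output feedback $\mathcal H_2$ problem to a finite quadratic program when the delay pattern is quadratically invariant and strongly connected. This paper removes both hypotheses. It keeps their regularity assumptions on the discrete-time plant and optimizes over strictly causal linear time-invariant controllers. Capping all delays at $N+1$ gives an exact finite polynomial program, which is nonconvex in general. The main result concerns any delay pattern, possibly with infinite delays, that admits a stabilizing controller: an optimal stabilizing controller exists, and the capped costs increase to its cost as $N\to\infty$. If the links with finite delay form a block diagonal or quadratically invariant pattern, then the convergence is exponential and controllers of order $O(\log(1/\epsilon))$ come within $\epsilon$ of the optimum. An example shows that the optimal controller can be irrational and that convergence need not be faster than exponential.

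## I. Introduction

When controllers share measurements over a network, each measurement reaches the other controllers late or not at all. Lamperski and Doyle [1] solved the resulting $\mathcal H_2$ problem under two hypotheses. Quadratic invariance asks, roughly, that the network be at least as fast as the plant. Strong connectivity asks that every measurement eventually reach every controller. Without the first the problem loses its convex formulation, and without the second it has infinitely many constraints. This paper extends their theorem to the case in which both fail.

### A. Contributions

The plant satisfies the assumptions of [1] throughout, and controllers are strictly causal, linear and time-invariant (LTI). There are three results.

1. For every strongly connected pattern, the problem is equivalent to a finite polynomial program, and the bound of [1] on the controller order remains valid (Theorem 1). This is a short extension of the argument in [1].
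2. For every pattern that admits a stabilizing controller, an optimal stabilizing controller exists, though it may be irrational. Its Youla parameter is a uniform limit of solutions of the finite programs, and its cost equals the infimum over finite-order controllers (Theorem 2). This is the main result.
3. Suppose in addition that the links with finite delay form a block diagonal or quadratically invariant pattern. Then there is an optimal closed loop that decays exponentially, the finite programs converge exponentially, and accuracy $\epsilon$ is reached with order $O(\log(1/\epsilon))$ (Theorem 3). This covers fully decentralized control of arbitrarily coupled plants.

The difficulty in the second result is that bounded cost controls only the $\mathcal H_2$ norm of the Youla parameter, whereas stability requires a finite $\mathcal H_\infty$ norm. The proof shows that optimality forces an $\mathcal H_\infty$ bound and a Hölder bound, both depending only on the plant and the cost.

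Theorems 2 and 3 also provide the comparison between delayed and sparse solutions that was left for future work in [1, Sec. V-B].

### B. Related Work

Quadratically invariant problems can be solved by vectorization [2] and through coprime factorizations [3]. Since [1], explicit solutions have been obtained for state feedback with sparsity and delays [4], two-player output feedback [5], and multi-agent systems with processing delays [6]. These results depend on convexity. System level synthesis [7] obtains convexity by constraining closed-loop maps, which is in general a different problem. The exponential bounds of [8], [9] compare local state feedback with the *centralized* optimum. The benchmark here is the constrained optimum itself.

The closest result without quadratic invariance is that of Mahajan and Nayyar [10]. They find finite-dimensional sufficient statistics for the best linear strategies over a finite horizon, including strongly connected delay patterns. Theorem 1 is a stationary counterpart. Manousiouthakis [11] and Rotkowitz [12] expressed structural constraints as quadratic equations in the Youla parameter. Sourlas and Manousiouthakis [13] used such a description to approximate the best decentralized $\ell_1$ performance by finite programs.

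Whittle and Rudge [14] showed that the best linear decentralized controller need not have finite order. For the $\mathcal H_\infty$ cost, Stoustrup and Niemann [15] showed that an optimal decentralized controller can fail to exist even among infinite-dimensional controllers. Existence theorems for stochastic teams, such as [16], concern measurable policies and do not produce stabilizing LTI controllers. I know of no earlier existence theorem or convergence rate for the general nonconvex problem treated here.

The proofs borrow ideas from analysis. The key test direction is an inner variation, as in Pohozaev-type identities. The quantity it controls is the local Dirichlet integral studied by Richter and Sundberg [17]. Proving a Hölder bound first and analyticity second follows the outline of Lempert's regularity theory for extremal discs [18]. No theorem from [17] or [18] is used.

### C. Overview

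Section II states the problem. Section III records the required properties of the Youla parametrization. Section IV proves the three theorems, Section V gives examples, and Section VI concludes. Auxiliary lemmas are proved in the Appendix.

## II. Problem

### A. Preliminaries

Transfer matrices are written in the variable $\lambda=1/z$. Thus $\mathcal H_2$ and $\mathcal H_\infty$ are the Hardy spaces of the unit disc, and $\mathcal{RH}_\infty$ consists of the real rational matrices with no poles in the closed disc.

All power series have real coefficients. The coefficient of $\lambda^k$ in $f$ is $f_k$, and
$$\partial f=\lambda\frac{df}{d\lambda}=\sum_k kf_k\lambda^k .$$
When an integer $N$ has been fixed, $f\equiv g$ means that $f_k=g_k$ for all $k\le N$.

The set of $p\times q$ formal power series with zero constant term is denoted by $\mathcal F$. Its elements are the strictly causal LTI controllers, rational or not.

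### B. Formulation

The plant has $n$ states, $p$ control inputs and $q$ measurements:
$$
\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}
=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\end{array}\right].
$$
The standing assumptions are those of [1]:

- $(A,B_1,C_1)$ and $(A,B_2,C_2)$ are stabilizable and detectable.
- $D_{12}^T[\,C_1\ \ D_{12}\,]=[\,0\ \ I\,]$ and $D_{21}[\,B_1^T\ \ D_{21}^T\,]=[\,0\ \ I\,]$.

A *pattern* is given by an increasing sequence of subspaces $\mathcal Y_1\subseteq\mathcal Y_2\subseteq\cdots$ of $\mathbb R^{p\times q}$. It defines the constraint sets
$$
\mathcal S=\{K\in\mathcal F: K_k\in\mathcal Y_k\text{ for all }k\},\qquad
\mathcal S_N=\{K\in\mathcal F: K_k\in\mathcal Y_k\text{ for }k\le N\}.
$$
The sequence is eventually constant. Let $\mathcal Y_\infty$ be its limit, and fix $m\ge0$ such that $\mathcal Y_k=\mathcal Y_\infty$ for $k>m$.

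A controller $K\in\mathcal F$ is *stabilizing* if
$$\begin{bmatrix}I&-K\\-G_{22}&I\end{bmatrix}^{-1}\in\mathcal H_\infty .\tag{1}$$
For rational $K$ this is the usual internal stability. The problem is
$$
\begin{array}{ll}\text{minimize}& J(K)=\|G_{11}+G_{12}K(I-G_{22}K)^{-1}G_{21}\|_{\mathcal H_2}^2\\ \text{subject to}& K\in\mathcal S,\quad K\text{ stabilizing}.\end{array}\tag{2}
$$

### C. Communication Delay Patterns

Suppose that measurement $j$ can affect input $i$ after $d_{ij}\in\{1,2,\dots,\infty\}$ steps. Then $\mathcal Y_k$ consists of the matrices whose $(i,j)$ entry vanishes when $d_{ij}>k$, and $\mathcal Y_\infty$ records the links with finite delay. Passing from $\mathcal S$ to $\mathcal S_N$ replaces $d_{ij}$ by $\min(d_{ij},N+1)$.

The pattern is *strongly connected* if $\mathcal Y_\infty=\mathbb R^{p\times q}$, in which case $\mathcal S=\mathcal S_N$ for $N\ge m$. It is *quadratically invariant* if $KG_{22}K\in\mathcal S$ for all $K\in\mathcal S$. Neither property is assumed below.

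Theorem 3 requires one of the following conditions. They involve only $\mathcal Y_\infty$, so the finite delays remain arbitrary.

**(BD)** The inputs and measurements can be divided into $\nu$ groups so that $\mathcal Y_\infty$ is the space of all block diagonal matrices for this division.

**(QI)** $H\,(G_{22})_k\,H\in\mathcal Y_\infty$ for all $H\in\mathcal Y_\infty$ and all $k$.

Condition (BD) does not restrict the plant. It holds when there is no communication. It also holds when controllers relay measurements over a graph whose links are bidirectional, the groups being the connected components. Condition (QI) holds whenever $\mathcal S$ is quadratically invariant, as is seen by taking $K=\lambda^{m+1}H$.

## III. Decentralized Stabilization

### A. Parametrization of Controllers

Let $X$ and $Y$ be the stabilizing solutions of
$$
\begin{aligned}
X&=C_1^TC_1+A^TXA-A^TXB_2\Omega^{-1}B_2^TXA,&\Omega&=I+B_2^TXB_2,\\
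Y&=B_1B_1^T+AYA^T-AYC_2^T\Psi^{-1}C_2YA^T,&\Psi&=I+C_2YC_2^T.
\end{aligned}
$$
Set $F=-\Omega^{-1}B_2^TXA$ and $L=-AYC_2^T\Psi^{-1}$. The doubly coprime factorization used in [1] is
$$
\Phi=\begin{bmatrix}\hat M&\hat Y\\\hat N&\hat X\end{bmatrix}
=\left[\begin{array}{c|cc}A+B_2F&B_2&-L\\\hline F&I&0\\C_2&0&I\end{array}\right],
\qquad
\Phi^{-1}=\begin{bmatrix}\tilde X&-\tilde Y\\-\tilde N&\tilde M\end{bmatrix}.
$$
Here $\Phi^{\pm1}\in\mathcal{RH}_\infty$, $\Phi(0)=I$, and $G_{22}=\hat N\hat M^{-1}=\tilde M^{-1}\tilde N$.

For $Q\in\mathcal F$ define
$$\hat Z=\hat X-\hat NQ,\qquad \tilde Z=\tilde X-Q\tilde N,\qquad K=K(Q)=(\hat Y-\hat MQ)\hat Z^{-1}.$$
Both $\hat Z$ and $\tilde Z$ have constant term $I$. It is convenient to work with
$$
W=\Phi\begin{bmatrix}-Q\\I\end{bmatrix}=\begin{bmatrix}K\\I\end{bmatrix}\hat Z,
\qquad
\tilde W=[\,I\ \ Q\,]\,\Phi^{-1}=\tilde Z\,[\,I\ \ {-K}\,].\tag{3}
$$
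The last equality follows from $\tilde WW=0$.

The coefficients of $K$ satisfy
$$K_k=(\hat Y-\hat MQ)_k-\sum_{j=1}^{k-1}K_j\hat Z_{k-j}.\tag{4}$$
Hence $K_k+Q_k$ is a polynomial in the entries of $Q_1,\dots,Q_{k-1}$. It follows that $Q\mapsto K(Q)$ is a bijection of $\mathcal F$. On the first $N$ coefficients it is a polynomial bijection with a polynomial inverse. The series $Q$ is called the *parameter* of $K$.

The matrix in (1) equals
$$
\begin{bmatrix}\hat M\tilde X&\hat Y\tilde M\\\hat N\tilde X&\hat X\tilde M\end{bmatrix}-\begin{bmatrix}\hat M\\\hat N\end{bmatrix}Q\,[\,\tilde N\ \ \tilde M\,].\tag{5}
$$
The factors on either side of $Q$ have one-sided inverses in $\mathcal{RH}_\infty$. This gives the classical fact that $K(Q)$ is stabilizing if and only if $Q\in\mathcal H_\infty$.

**Lemma 1.** *Let $K=K(Q)$ and $\Delta\in\mathcal F$. The coefficientwise derivative at $t=0$ of the parameter of $K+t\Delta$ is $-\tilde Z\Delta\hat Z$. Furthermore,*
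$$\tilde Z(\partial K)\hat Z=R-\partial Q,\qquad R=[\,I\ \ Q\,]\,\Phi^{-1}(\partial\Phi)\begin{bmatrix}-Q\\I\end{bmatrix}.\tag{6}$$

*Proof.* Let $\delta$ be either $d/dt$ or $\partial$. Computing $\tilde W\,\delta W$ from the two forms in (3) gives
$$\tilde Z(\delta K)\hat Z=[\,I\ \ Q\,]\,\Phi^{-1}(\delta\Phi)\begin{bmatrix}-Q\\I\end{bmatrix}-\delta Q .$$
For $\delta=d/dt$ one has $\delta\Phi=0$ and $\delta K=\Delta$. ∎

### B. Model Matching

Give complex $p\times q$ matrices the inner product $(U,V)=\operatorname{Tr}(U^*\Omega V\Psi)$, with norm $|\cdot|$. For functions on the unit circle, $\langle\cdot,\cdot\rangle$ is the average of $(\cdot,\cdot)$, the associated norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm. The formula $\langle U,V\rangle=\sum_k(U_k,V_k)$ also makes sense when $U$ is a polynomial and $V$ is a formal series. Linear maps on $p\times q$ matrices carry the Hilbert–Schmidt norm, and other matrices carry the Frobenius norm.

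By [1, Sec. III-B and Lemma A.2], the closed-loop map is $P_{11}+P_{12}QP_{21}$ with $P_{ij}\in\mathcal{RH}_\infty$. On the circle these satisfy $P_{12}^*P_{12}=\Omega$ and $P_{21}P_{21}^*=\Psi$, and $P_{12}^*P_{11}P_{21}^*$ is orthogonal to $\lambda\mathcal H_2$. Therefore
$$J(K(Q))=J_c+\|Q\|^2\qquad\text{for }Q\in\mathcal F\cap\mathcal H_\infty,\tag{7}$$
where $J_c=\|P_{11}\|_{\mathcal H_2}^2$ is the centralized optimal cost.

The series $R$ in (6) is quadratic in $Q$. So there is a constant $c$, depending only on the plant, such that
$$|R(\zeta)|\le c\,(1+|Q(\zeta)|^2)\qquad\text{for }|\zeta|=1.\tag{8}$$
Also $R_0=0$, because $\partial\Phi$ vanishes at the origin.

## IV. Results

### A. Polynomial Programming Formulation

For $N\ge1$, consider the following program in the coefficients of $V=\sum_{k=1}^NV_k\lambda^k$:
$$
v_N=\min\ \sum_{k=1}^N|V_k|^2\quad\text{subject to}\quad K(V)_k\in\mathcal Y_k,\quad k=1,\dots,N.\tag{P$_N$}
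$$
By (4), its constraints are polynomial equations.

**Theorem 1.** *Program $(\mathrm P_N)$ has a solution. The optimal stabilizing controllers in $\mathcal S_N$ are exactly the controllers $K(V)$ with $V$ a solution. Their cost is $J_c+v_N$, and their order is at most $n+N\min(p,q)$.*

*Proof.* The feasible set is closed. It is nonempty because it contains the truncated parameter of $K=0$. The objective is coercive, so the minimum is attained.

Write $Q\in\mathcal F\cap\mathcal H_\infty$ as $V+U$, where $V$ contains the first $N$ coefficients. By (4), $K(Q)\in\mathcal S_N$ if and only if $V$ is feasible. By (7), the cost is $J_c+\|V\|^2+\|U\|^2$. It is minimal exactly when $U=0$ and $V$ solves $(\mathrm P_N)$.

The observer-based realization of $K(V)$ has $n$ states in addition to those of $V$, and $V$ can be realized with $N\min(p,q)$ states. ∎

If $\mathcal S_N$ is quadratically invariant, the constraints are equivalent to linear ones, and Theorem 1 reduces to the main theorem of [1].

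### B. Existence of Optimal Controllers

Since $\mathcal S\subseteq\mathcal S_{N+1}\subseteq\mathcal S_N$, the values $v_N$ are nondecreasing. Let $v_\infty\in[0,\infty]$ be their limit. The main result follows.

**Theorem 2.** *For any pattern, $\mathcal S$ contains a stabilizing controller if and only if $v_\infty<\infty$. In that case, set $\gamma=\sqrt{v_\infty}$ and $\mu=4c+2\pi c^2\gamma^3$, with $c$ as in (8). Then the following hold.*

*(i) For every $N$, every solution $V$ of $(\mathrm P_N)$ satisfies*
$$\|V\|_\infty\le\mu,\qquad |V(\zeta)-V(\zeta')|\le3\mu|\zeta-\zeta'|^{1/2}\quad\text{for }|\zeta|=|\zeta'|=1.\tag{9}$$

*(ii) Every sequence of solutions with $N\to\infty$ has a subsequence that converges in $\mathcal H_\infty$. Any such limit $Q^\star$ satisfies (9), and $K^\star=K(Q^\star)$ is an optimal solution of (2), with cost $J_c+v_\infty$.*

*(iii) The infimum of $J$ over rational stabilizing controllers in $\mathcal S$ is also $J_c+v_\infty$.*

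*Proof.* By Theorem 1, every stabilizing $K\in\mathcal S$ has $J(K)\ge J_c+v_N$ for all $N$. Hence
$$J(K)\ge J_c+v_\infty.\tag{10}$$
So $v_\infty<\infty$ is necessary. Assume from now on that it holds; sufficiency will follow from (ii).

*Step 1: stationarity.* Let $V$ solve $(\mathrm P_N)$, and form $K$, $\tilde Z$, $\hat Z$ and $R$ from $Q=V$. For $\Delta\in\mathcal S_N$ and real $t$, the truncated parameter of $K+t\Delta$ is feasible. Differentiating its cost at $t=0$ and using Lemma 1 gives
$$\langle V,\tilde Z\Delta\hat Z\rangle=0\qquad\text{for all }\Delta\in\mathcal S_N.\tag{11}$$

The subspaces $\mathcal Y_k$ are increasing, so $\lambda^j\partial K\in\mathcal S_N$ for every $j\ge0$. With this choice of $\Delta$, (6) and (11) give
$$\sum_{k\ge1}k\,(V_{k+j},V_k)=\sum_{k\ge1}(V_{k+j},R_k),\qquad j\ge0.\tag{12}$$
The pattern does not appear in these identities.

*Step 2: a bound on $R$.* Taking $j=0$ in (12), and using $\|V\|\le\gamma$, gives $\sum_k k|V_k|^2\le\gamma\|R\|$. By Lemma A.1, the average of $|V|^4$ over the circle is then at most $\pi\gamma^3\|R\|$. So (8) implies
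$$\|R\|\le c+c\,(\pi\gamma^3\|R\|)^{1/2}\le c+\tfrac12\pi c^2\gamma^3+\tfrac12\|R\|.$$
The norm $\|R\|$ is finite because $V$ is a polynomial. Therefore $\|R\|\le\mu/2$.

*Step 3: a bound on the tails.* Fix $\zeta=e^{\mathrm i\theta}$ and define
$$\tau_i=\sum_{k\ge i}V_k\zeta^k,\qquad \sigma^2=\sum_{i\ge1}|\tau_i|^2.$$
Let $\varepsilon_0=1$ and $\varepsilon_j=2$ for $j\ge1$. The coefficients are real, so (12) gives
$$
\begin{aligned}
\sigma^2&=\sum_{k,l\ge1}\min(k,l)\,(V_l,V_k)\,\zeta^{k-l}
=\sum_{j\ge0}\varepsilon_j\cos(j\theta)\sum_{k\ge1}k\,(V_{k+j},V_k)\\
&=\sum_{j\ge0}\varepsilon_j\cos(j\theta)\sum_{k\ge1}(V_{k+j},R_k)
=\operatorname{Re}\sum_{k\ge1}(\tau_k+\tau_{k+1},R_k\zeta^k).
\end{aligned}
$$
By the Cauchy–Schwarz inequality, $\sigma^2\le2\sigma\|R\|$. Hence, at every point of the circle,
$$\sum_{i\ge1}|\tau_i|^2\le\mu^2.\tag{13}$$

*Step 4: proof of (i).* Since $V(\zeta)=\tau_1$, the first bound in (9) holds. For $|w|<1$,
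$$\frac{V(w)-V(\zeta)}{w-\zeta}=\sum_{i\ge1}\zeta^{-i}\tau_i\,w^{i-1},$$
so $|V(w)-V(\zeta)|\le\mu|w-\zeta|(1-|w|^2)^{-1/2}$.

If $h=|\zeta-\zeta'|\in(0,1]$, apply this estimate at $\zeta$ and at $\zeta'$ with $w=(1-h)\zeta$. The result is $|V(\zeta)-V(\zeta')|\le3\mu\sqrt h$. If $h>1$, the first bound suffices.

*Step 5: proof of (ii).* Let $V^{(\ell)}=\sum_{k<\ell}(1-k/\ell)V_k\lambda^k$ be the Fejér mean. Then $V(\zeta)-V^{(\ell)}(\zeta)=\ell^{-1}\sum_{i=1}^\ell\tau_i$, and (13) gives
$$\|V-V^{(\ell)}\|_\infty\le\mu/\sqrt\ell.\tag{14}$$
From a sequence of solutions with $N\to\infty$, choose a subsequence along which every coefficient converges. By (14), it is Cauchy in $\mathcal H_\infty$.

Any $\mathcal H_\infty$ limit $Q^\star$ satisfies (9) and $\|Q^\star\|^2=v_\infty$, and $K^\star$ is stabilizing. Each coefficient in (4) depends continuously on finitely many coefficients of the parameter, so $K^\star\in\mathcal S$. Optimality follows from (7) and (10).

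*Step 6: proof of (iii).* Form $W$ from $Q^\star$. It is continuous on the closed disc, so $W(r\lambda)\to W(\lambda)$ uniformly as $r\uparrow1$. By Lemma A.2, the controller $K^\star(r\lambda)$ is stabilizing for $r$ close to $1$, and its parameter tends to $Q^\star$ in $\mathcal H_\infty$.

This controller lies in $\mathcal S$ and is meromorphic on $|\lambda|<1/r$. Lemma A.3 approximates it by rational stabilizing controllers in $\mathcal S$, with convergence of the parameters. Now apply (7). ∎

By (5) and (9), the closed-loop maps in (1) have $\mathcal H_\infty$ norms bounded in terms of the plant and the cost alone. Thus the robustness of the controllers in Theorem 1 cannot degenerate as delays grow, provided that the cost stays bounded.

### C. Exponential Convergence

**Theorem 3.** *Suppose that $\mathcal S$ contains a stabilizing controller and that (BD) or (QI) holds. Then there are constants $\kappa>0$ and $\rho>1$, depending on the plant and the pattern, with the following properties.*

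*(i) Every solution $V$ of every $(\mathrm P_N)$ satisfies $|V_k|\le\kappa\rho^{-k}$ for all $k$. The same holds for $Q^\star$ in Theorem 2, so the closed-loop impulse responses of $K^\star$ decay exponentially.*

*(ii) $0\le v_\infty-v_N\le\kappa\rho^{-2N}$ for all $N$.*

*(iii) For $0<\epsilon<1/2$, some rational stabilizing controller in $\mathcal S$ has order at most $\kappa\log(1/\epsilon)$ and cost at most $J_c+v_\infty+\epsilon$.*

*Proof.* Take $\rho_0>1$ and $\mathcal E$ from Lemma A.4. Let $V$ solve $(\mathrm P_N)$, and put $E(\lambda)=\mathcal E(\lambda,V(\lambda))$. Constants below are independent of $N$, $V$ and the trial radius $\rho$, and $\kappa$ may change from line to line.

On the compact convex set $\{|\lambda|\le\rho_0,\ |Q|\le\mu+1\}$, the map $\mathcal E$, its first derivatives, and the expression for $R$ in (6) are bounded.

*Step 1: an energy identity.* Lemma A.4(a), applied with $\Delta=\partial K$, and (6) give
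$$(I-E)(\partial V-R)\equiv0.\tag{15}$$
Apply Lemma A.4(b) to $\lambda^k$ times a constant matrix, and use (11). This gives
$$\sum_{j\ge0}E_j^*V_{k+j}=0\qquad\text{for }k>m,\tag{16}$$
where adjoints refer to $(\cdot,\cdot)$.

For $1\le\rho\le\rho_0$, write $f^+(\lambda)=f(\rho\lambda)$ and $f^-(\lambda)=f(\lambda/\rho)$. On the unit circle, let $g=(E^-)^*V^+$. Its $k$th Fourier coefficient is $\rho^k\sum_jE_j^*V_{k+j}$, which vanishes for $k>m$ by (16).

On the circle $\partial=-\mathrm i\,d/d\theta$, so
$$\partial g=(E^-)^*\partial V^+-(\partial E^-)^*V^+ .$$
Put $u=\partial V^+$, a polynomial of degree at most $N$ with zero constant term. By (15), $\langle u,(I-E^+)(u-R^+)\rangle=0$. Combining the last two identities yields
$$
\|u\|^2=\langle u,(I-E^+)R^+\rangle+\langle\partial g,u\rangle+\langle u,(E^+-E^-)u\rangle+\langle V^+,(\partial E^-)u\rangle.\tag{17}
$$

Only the frequencies $1,\dots,m$ contribute to the second term, so it is at most $m\|g\|\|u\|$ in modulus. Consequently, whenever $\|V^+\|_\infty\le\mu+1$, the first two terms together are at most $\kappa\|u\|$ in modulus.

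*Step 2: the case $\rho=1$.* Here $u=\partial V$, and the third term of (17) vanishes. The chain rule gives $\|\partial E\|\le\kappa(1+\|u\|)$.

In the fourth term, split $V=V^{(\ell)}+(V-V^{(\ell)})$. The contribution of $V^{(\ell)}$ involves only coefficients of $V$ and $E$ of index below $\ell$. It is therefore bounded by a constant $\kappa'(\ell)$. By (14), the remaining contribution is at most $\kappa\mu\ell^{-1/2}(1+\|u\|)\|u\|$.

Fix $\ell$ so that $\kappa\mu\ell^{-1/2}\le1/2$. Then
$$\|u\|^2\le\kappa\|u\|+\kappa'(\ell)+\tfrac12(1+\|u\|)\|u\|.$$
This bounds $\|\partial V\|$, and hence $\|\partial E\|\le\kappa_1$ for a constant $\kappa_1$.

*Step 3: continuation in $\rho$.* Let $\omega(\rho)=\|V^+-V^-\|_\infty$. This function is continuous, and $\omega(1)=0$. If $\omega(\rho)\le1$, then $\|V^+\|_\infty\le\mu+1$ and
$$\|E^+-E^-\|_\infty\le\kappa\,(\rho-1+\omega(\rho)).$$
Choose $0<\eta\le\min(1,\rho_0-1)$ so that the right side is at most $1/2$ whenever
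$$\rho\le1+\eta\quad\text{and}\quad\omega(\rho)\le\eta.\tag{18}$$

Under (18), the third term of (17) is at most $\|u\|^2/2$. The fourth is at most $(\mu+1)\kappa_1\|u\|$, because $\|\partial E^-\|\le\|\partial E\|$. Thus (18) implies $\|u\|\le\kappa_2$ for a constant $\kappa_2$. Since $u_k=k\rho^kV_k$, it also implies
$$
\omega(\rho)\le\sum_{k\ge1}\frac{1-\rho^{-2k}}{k}\,|u_k|\le\kappa_2\,\chi(\rho),
\qquad
\chi(\rho)=\Big(\sum_{k\ge1}\frac{(1-\rho^{-2k})^2}{k^2}\Big)^{1/2}.
$$

The function $\chi$ is increasing and tends to zero as $\rho\downarrow1$. Fix $\rho\in(1,1+\eta]$ with $\kappa_2\chi(\rho)<\eta$; this choice is independent of $N$ and $V$. The continuous function $\omega$ cannot take the value $\eta$ on $[1,\rho]$, so (18) holds at $\rho$. Therefore
$$\sum_kk^2\rho^{2k}|V_k|^2\le\kappa_2^2,\qquad |V(\lambda)|\le\mu+1\quad\text{for }|\lambda|\le\rho.\tag{19}$$
Passing to the limit gives the coefficient bound for $Q^\star$. The closed-loop maps are affine in $Q^\star$ with coefficients in $\mathcal{RH}_\infty$, which proves (i).

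*Step 4: costs and orders.* For large $N$, (19) and Lemma A.4(c) give $Q'\in\mathcal H_\infty$ with $K(Q')\in\mathcal S$, $Q'\equiv V$, and $\|Q'-V\|_\infty\le\kappa\rho^{-N}$. The difference $Q'-V$ is orthogonal to $V$. By (7) and (10),
$$v_\infty\le\|Q'\|^2=v_N+\|Q'-V\|^2\le v_N+\kappa^2\rho^{-2N}.$$
Enlarging the constant covers the remaining values of $N$ and proves (ii).

Finally, $K^\star$ is meromorphic on $|\lambda|<\rho$, so (iii) follows from Lemma A.3 and (7). ∎

## V. Examples

### A. Increasing Delays

In [1, Sec. V-B], a plant with diagonal $G_{22}$ is controlled under three patterns: lower triangular, diagonal, and a single nonzero entry. The computed costs for $\mathcal S_N$ were observed to approach the corresponding sparse costs. All three patterns admit stabilizing controllers and satisfy (QI). Theorem 3 proves the observed convergence and shows that it is exponential.

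### B. An Irrational Optimal Controller

That irrational optimal controllers occur is known from [14]. The example below satisfies the standing assumptions, and it shows that Theorem 3(ii) cannot be improved to a superexponential rate.

Let $p=q=2$ and $T^\circ=\lambda\operatorname{diag}(1,1+\lambda)$. Take
$$
G_{11}=\begin{bmatrix}-4\lambda^2T^\circ&0\\0&0\end{bmatrix},\quad
G_{12}=\begin{bmatrix}\lambda I\\I\end{bmatrix},\quad
G_{21}=[\,\lambda I\ \ I\,],\quad
G_{22}=\begin{bmatrix}0&0\\\lambda&0\end{bmatrix}.
$$
A minimal realization has nilpotent $A$ and satisfies the standing assumptions. Let every $\mathcal Y_k$ be the space of diagonal matrices. Then (BD) holds, and $\mathcal S_N$ is not quadratically invariant for $N\ge3$.

**Proposition 1.** *For this problem, no optimal controller is rational. Moreover, $v_N<v_\infty$ for every $N$, and $\limsup_{N\to\infty}(v_\infty-v_N)^{1/N}>0$.*

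*Proof.* Write $K=\lambda\operatorname{diag}(f,g)$. Then
$$T=K(I-G_{22}K)^{-1}=\begin{bmatrix}\lambda f&0\\\lambda^3fg&\lambda g\end{bmatrix},$$
and $K$ is stabilizing if and only if $f,g\in\mathcal H_\infty$. With $\|\cdot\|_2$ denoting the unweighted $\mathcal H_2$ norm,
$$
J=\|T-4T^\circ\|_2^2+3\|T\|_2^2
=12\|T^\circ\|_2^2+4\big(\|f-1\|_2^2+\|g-1-\lambda\|_2^2+\|fg\|_2^2\big).
$$

Let $(f,g)$ be optimal; such a pair exists by Theorem 2. Let $s_f$ and $s_g$ be real outer functions with $|s_f|^2=1+|f|^2$ and $|s_g|^2=1+|g|^2$ on the circle. Both are invertible in $\mathcal H_\infty$.

Varying $f$ in the directions $\lambda^k/s_g$ and $g$ in the directions $\lambda^k/s_f$ gives
$$(s_gf)_k=\langle1,\lambda^k/s_g\rangle,\qquad (s_fg)_k=\langle1+\lambda,\lambda^k/s_f\rangle,$$
with the scalar inner product. Thus $s_gf=\alpha$ is a nonzero constant, and $s_fg=\beta_0+\beta_1\lambda$ with $\beta_1\ne0$.

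Put $x=|f|^2$ and $P=|\beta_0+\beta_1\lambda|^2$ on the circle. Then $x(1+|g|^2)=\alpha^2$ and $|g|^2(1+x)=P$. Eliminating $g$ gives
$$x\,(x+P+1-\alpha^2)=\alpha^2.\tag{20}$$

If $\beta_0=0$, then $P$ is constant, and so is the positive root $x$ of (20). Then $s_f$ is constant and $\beta_0=1/s_f\ne0$, a contradiction. Hence $P=\beta_0^2+\beta_1^2+\beta_0\beta_1(\lambda+\lambda^{-1})$ is not constant.

Suppose that $f$ extends meromorphically to $\mathbb C$. Then $x(\lambda)=f(\lambda)f(1/\lambda)$ satisfies (20) on $\mathbb C\setminus\{0\}$. That equation is monic in $x$, so $x$ has no poles there and has polynomial growth at $0$ and $\infty$. Thus $x$ is a Laurent polynomial. By (20) it is invertible among Laurent polynomials, so it is a monomial. The symmetry $x(\lambda)=x(1/\lambda)$ makes it constant, and then (20) makes $P$ constant. This is a contradiction.

So $f$ is not meromorphic on $\mathbb C$, and in particular it is not rational. By (5), $T=(\hat Y-\hat MQ^\star)\tilde M$, so $Q^\star$ is not entire. Its truncations are feasible for the programs $(\mathrm P_N)$, which gives
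$$v_\infty-v_N\ge\sum_{k>N}|Q^\star_k|^2 .$$
Both remaining claims follow from the Cauchy–Hadamard formula. ∎

## VI. Conclusion

Under the plant assumptions of [1], an optimal LTI controller exists for every delay pattern that admits a stabilizing controller. Its parameter is a uniform limit of solutions of finite programs, each of which exactly solves a problem with capped delays. Under (BD) or (QI), the capped costs converge exponentially.

Several questions remain. The programs $(\mathrm P_N)$ are nonconvex in general, and no efficient algorithm for them is claimed. Optimality is among LTI controllers only, and nonlinear policies may do better [19]. For patterns that satisfy neither (BD) nor (QI), convergence is proved without a rate, and it is left open whether an optimal closed loop must decay exponentially.

## Appendix

The first lemma is a standard Sobolev-type inequality, included with its constant.

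**Lemma A.1.** *For a polynomial $V\in\mathcal F$, the average of $|V|^4$ over the unit circle is at most $\pi\|V\|^2\sum_kk|V_k|^2$.*

*Proof.* The average equals $\|V\otimes V\|^2$. The coefficient of $\lambda^i$ in $V\otimes V$ has norm at most $\sum_{k=1}^{i-1}|V_k||V_{i-k}|$. By convexity,
$$\sum_{k=1}^{i-1}(k(i-k))^{-1/2}\le\int_0^i(t(i-t))^{-1/2}dt=\pi .$$
By Cauchy–Schwarz, the squared norm of that coefficient is at most $\pi\sum_k\sqrt{k(i-k)}\,|V_k|^2|V_{i-k}|^2$. Summing over $i$ gives $\pi(\sum_k\sqrt k\,|V_k|^2)^2$. A second use of Cauchy–Schwarz completes the proof. ∎

**Lemma A.2.** *There are constants $\eta_0,\kappa>0$, depending only on the plant, with the following property. Let $Q\in\mathcal F\cap\mathcal H_\infty$, with $W$ as in (3). Let $W'=\begin{bmatrix}W'_u\\W'_y\end{bmatrix}\in\mathcal H_\infty$ satisfy $W'(0)=W(0)$ and $\|W'-W\|_\infty\le\eta_0$. Then $K'=W'_u(W'_y)^{-1}$ is stabilizing, and its parameter satisfies*
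$$\|Q'-Q\|_\infty\le\kappa(1+\|Q\|_\infty)\|W'-W\|_\infty .$$
*If $W'\equiv W$, then $Q'\equiv Q$.*

*Proof.* Write $\Phi^{-1}(W'-W)=\begin{bmatrix}e_u\\e_y\end{bmatrix}$, and choose $\eta_0$ so that $\|e_y\|_\infty\le1/2$. Set $Q'=(Q-e_u)(I+e_y)^{-1}$. Then $W'=\Phi\begin{bmatrix}-Q'\\I\end{bmatrix}(I+e_y)$, so $K'=K(Q')$. The claims follow from
$$Q'-Q=-(e_u+Qe_y)(I+e_y)^{-1}.\qquad ∎$$

**Lemma A.3.** *Let $K\in\mathcal S$ be stabilizing and meromorphic on a neighborhood of the closed unit disc. For all large $\ell$ there is a rational stabilizing controller in $\mathcal S$ of order $O(\ell)$. These controllers can be chosen so that their parameters converge in $\mathcal H_\infty$ to that of $K$, exponentially in $\ell$.*

*Proof.* Choose a basis $(H^e)$ of $\mathcal Y_\infty$ and integers $d_e\ge1$ such that $\mathcal Y_k=\operatorname{span}\{H^e:d_e\le k\}$. Then $K=\sum_e\lambda^{d_e}h^eH^e$. Each scalar function $h^e$ is analytic at $0$ and meromorphic near the closed disc.

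Write $h^e$ as the sum of its principal parts at the poles in the closed disc and a remainder. The principal parts add up to a real rational function, and the remainder is analytic on a disc of radius greater than one. Replace each remainder by its Taylor polynomial of degree $\ell$.

This produces a rational controller $K+\Delta\in\mathcal S$ of order $O(\ell)$, with $\|\Delta\|_\infty$ exponentially small in $\ell$. Apply Lemma A.2 to $W'=W+\begin{bmatrix}\Delta\hat Z\\0\end{bmatrix}$. ∎

The last lemma constructs a projection onto the feasible directions. It also turns a solution of the first $N$ constraints into a solution of all of them.

**Lemma A.4.** *Assume the hypotheses of Theorem 3. There are $\rho_0>1$ and a family $\mathcal E(\lambda,Q)$ of linear maps on $\mathbb C^{p\times q}$ with the following properties. The entries of $\mathcal E$ are polynomials in the entries of $Q$, with coefficients in $\mathcal{RH}_\infty$. These coefficients and $\Phi^{\pm1}$ have no poles in $|\lambda|\le\rho_0$. For every $N$ and every polynomial $V\in\mathcal F$ with $K(V)\in\mathcal S_N$, the series $E(\lambda)=\mathcal E(\lambda,V(\lambda))$ satisfies:*

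*(a) $E(\tilde Z\Delta\hat Z)\equiv\tilde Z\Delta\hat Z$ for all $\Delta\in\mathcal S_N$.*

*(b) $EH\in\tilde Z\mathcal S_N\hat Z$ for all $H\in\mathcal F$ divisible by $\lambda^{m+1}$.*

*In addition:*

*(c) For each $\rho\in(1,\rho_0]$ there are $N_0$ and $\kappa$ as follows. If $N\ge N_0$ and such a $V$ satisfies $|V(\lambda)|\le\mu+1$ on $|\lambda|\le\rho$, then some $Q'\in\mathcal F\cap\mathcal H_\infty$ has $K(Q')\in\mathcal S$, $Q'\equiv V$, and $\|Q'-V\|_\infty\le\kappa\rho^{-N}$.*

*Proof.* For $N\le\infty$, let $\mathcal T_N$ be the set of series in $\mathcal F$ whose coefficients of index at most $N$ lie in $\mathcal Y_\infty$. Then $\mathcal S_N\subseteq\mathcal T_N$, and every element of $\mathcal T_N$ divisible by $\lambda^{m+1}$ lies in $\mathcal S_N$. So (a) and (b) follow from
$$E\mathcal F\subseteq\tilde Z\mathcal T_N\hat Z,\qquad EH\equiv H\quad\text{for }H\in\tilde Z\mathcal T_N\hat Z.\tag{21}$$

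For (c), take $N_0\ge m$. It then suffices to obtain $K(Q')\in\mathcal T_\infty$ in place of $K(Q')\in\mathcal S$, since $Q'\equiv V$ preserves the first $N$ constraints.

In each case below, $\rho_0$ is chosen so that the finitely many fixed elements of $\mathcal{RH}_\infty$ involved have no poles in $|\lambda|\le\rho_0$.

*Case (BD).* Let $\Pi_i^u$ and $\Pi_i^y$ be the coordinate projections onto the inputs and measurements of group $i$. Put $\Pi_i=\operatorname{diag}(\Pi_i^u,\Pi_i^y)$. With $W$ and $\tilde W$ as in (3), define
$$
a_i=\tilde W\Pi_i\Phi\begin{bmatrix}I\\0\end{bmatrix},\qquad
b_i=[\,0\ \ I\,]\Phi^{-1}\Pi_iW,\qquad
\mathcal E(\lambda,Q)H=\sum_{i=1}^\nu a_iHb_i .
$$
The matrices $a_i$ and $b_i$ are affine in $Q$.

Take $Q=V$. Since $K\in\mathcal T_N$, one has $\Pi_i^uK\equiv K\Pi_i^y$. By (3),
$$\Pi_iW\equiv W\,\hat Z^{-1}\Pi_i^y\hat Z,\qquad \tilde W\Pi_i\equiv\tilde Z\Pi_i^u\tilde Z^{-1}\,\tilde W .$$
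Also $[\,0\ \ I\,]\Phi^{-1}W=I$ and $\tilde W\Phi\begin{bmatrix}I\\0\end{bmatrix}=I$. Hence
$$b_i\equiv\hat Z^{-1}\Pi_i^y\hat Z,\qquad a_i\equiv\tilde Z\Pi_i^u\tilde Z^{-1},\qquad \Pi_iW\equiv Wb_i .$$
It follows that $E(\tilde Z\Delta\hat Z)\equiv\tilde Z\big(\sum_i\Pi_i^u\Delta\Pi_i^y\big)\hat Z$ for every $\Delta\in\mathcal F$. The sum is the block diagonal part of $\Delta$, so (21) holds.

For (c), put $\Pi=\sum_ii\,\Pi_i$, $b=\sum_ii\,b_i$, and $\Xi=\Pi W-Wb$. Then $\Xi\equiv0$, and $\Xi$ is bounded on $|\lambda|\le\rho$ uniformly in $N$ and $V$. By the Schwarz lemma, $\|\Xi\|_\infty=O(\rho^{-N})$.

Let $s\in\mathbb C$ have distance at least $1/3$ from $\{1,\dots,\nu\}$. From $W(sI-b)=(sI-\Pi)W+\Xi$ one obtains
$$[\,0\ \ I\,]\Phi^{-1}(sI-\Pi)^{-1}W\,(sI-b)=I+[\,0\ \ I\,]\Phi^{-1}(sI-\Pi)^{-1}\Xi .$$
For large $N$, the matrix $sI-b(\lambda)$ is therefore invertible. Its inverse is bounded uniformly over such $s$ and over $|\lambda|\le1$.

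Define the Riesz projections
$$\beta_i=\frac1{2\pi\mathrm i}\oint_{|s-i|=1/3}(sI-b)^{-1}ds .$$
They belong to $\mathcal H_\infty$, have real coefficients, and are uniformly bounded. They satisfy $\sum_i\beta_i=I$ and $\beta_i\beta_j=\delta_{ij}\beta_i$. Integrating the identity
$$(sI-\Pi)^{-1}W-W(sI-b)^{-1}=(sI-\Pi)^{-1}\,\Xi\,(sI-b)^{-1}$$
over the same circle shows that $\Pi_iW-W\beta_i$ is $O(\rho^{-N})$ in $\mathcal H_\infty$ and is divisible by $\lambda^{N+1}$.

Now set $W'=\sum_i\Pi_iW\beta_i$. Then
$$W'-W=\sum_i(\Pi_iW-W\beta_i)\beta_i,\qquad \Pi_iW'=W'\beta_i .$$
By the first identity and Lemma A.2, $K'=W'_u(W'_y)^{-1}$ has a parameter $Q'\equiv V$ with $\|Q'-V\|_\infty=O(\rho^{-N})$. By the second,
$$\Pi_i^uK'=W'_u\beta_i(W'_y)^{-1}=K'\Pi_i^y\quad\text{for all }i.$$
Thus $K'\in\mathcal T_\infty$.

*Case (QI).* The first step is the invariance argument of [2]. Polarizing (QI) shows that $KG_{22}K'+K'G_{22}K\in\mathcal T_\infty$ for $K,K'\in\mathcal T_\infty$. By induction, $K(G_{22}K)^j\in\mathcal T_\infty$ for all $j$. So the map $K\mapsto K(I-G_{22}K)^{-1}$ and its inverse $T\mapsto T(I+G_{22}T)^{-1}$ both preserve $\mathcal T_\infty$. They respect $\equiv$, so they also preserve $\mathcal T_N$. By (5),
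$$K(Q)\in\mathcal T_N\iff(\hat Y-\hat MQ)\tilde M\in\mathcal T_N\qquad(N\le\infty).$$

Let $\Gamma H$ be the component of $\hat MH\tilde M$ orthogonal to $\mathcal Y_\infty$. In fixed bases, $\Gamma$ is a matrix over $\mathcal{RH}_\infty$, and $\Gamma(0)$ has full row rank. The scalar ring $\mathcal{RH}_\infty$ is a principal ideal domain. The Smith form therefore gives $\Gamma=\Gamma'\Lambda$ over this ring, where $\Gamma'$ is square and $\Lambda$ has a right inverse $\Lambda^\dagger\in\mathcal{RH}_\infty$. The matrix $\Gamma'(0)$ is invertible because $\Gamma(0)$ has full row rank. If $\mathcal Y_\infty$ is the whole space, these matrices are empty and $\Lambda^\dagger\Lambda=0$.

By Theorem 2(iii), there is $Q^\circ\in\mathcal{RH}_\infty$ with $K(Q^\circ)\in\mathcal S$. Hence, for $Q\in\mathcal F$,
$$K(Q)\in\mathcal T_N\iff\Lambda(Q-Q^\circ)\equiv0,$$
with equality in place of $\equiv$ when $N=\infty$.

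On the first $N$ coefficients, the polynomial bijection $K\mapsto Q$ thus carries the linear space $\mathcal T_N$ onto an affine space. Its inverse is also polynomial, so its derivative carries the one tangent space onto the other. By Lemma 1,
$$\tilde Z\mathcal T_N\hat Z=\{H\in\mathcal F:\Lambda H\equiv0\}.$$
Therefore $\mathcal E=I-\Lambda^\dagger\Lambda$ satisfies (21).

For (c), take $Q'=V-\Lambda^\dagger\Lambda(V-Q^\circ)$. Then $\Lambda(Q'-Q^\circ)=0$, so $K(Q')\in\mathcal T_\infty$. The correction $Q'-V$ is divisible by $\lambda^{N+1}$ and is uniformly bounded on $|\lambda|\le\rho$. By the Schwarz lemma, $\|Q'-V\|_\infty=O(\rho^{-N})$. ∎
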